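# Limits of acceleration for resolvent methods for an infinite family of accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sow proved strong convergence of a viscosity method to a common zero of countably many accretive operators in uniformly convex spaces with a weakly continuous duality map. We study how far its residuals can be reduced by arbitrary methods that form affine combinations of earlier points and their resolvents. Let $1<p<\infty$ and $q=\max\{p,2\}$. For $m$-accretive operators and suitable parameters, Sow's method has residuals $O(n^{-1/q})$ in every $q$-uniformly convex space. We construct almost isometric, $q$-uniformly convex renormings of $\ell_p$, with weakly continuous duality maps, in which no method of this kind has a better worst-case order. For the usual norm of $\ell_p$ we prove a lower bound of order $n^{-\gamma_p/q}$, where $\gamma_p=2-\frac2\pi\arcsin|1-\frac2p|$. This order is attained when the zero sets are affine subspaces and the resolvent parameter may tend to infinity.

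*Key words:* accretive operators, common zeros, viscosity methods, lower bounds, contractive projections.

*Mathematics Subject Classification 2020:* 47H06, 47J25, 46B20, 65J15.

## Introduction

Let $E$ be a real Banach space. A multivalued operator $B$ on $E$ is *$m$-accretive* if each resolvent $J_r^B=(I+rB)^{-1}$, $r>0$, is a single-valued nonexpansive mapping defined on all of $E$. Given such operators $B_1,B_2,\dots$, consider the problem of finding a point of
$$F:=\bigcap_{i\ge1}B_i^{-1}(0),$$
which is always assumed to be nonempty. A pair $B_1,B_2$ is regarded as an infinite family by repeating $B_2$.

Most iterative methods for this problem descend from the proximal point algorithm [16] and from viscosity approximation [8]. In 2020, building on the explicit midpoint rule of Marino et al. [7], Sow obtained the following result.

**Theorem 1** ([18, Theorem 3]). *Let $E$ be uniformly convex with a weakly continuous duality map $J_\varphi$, and let $f:E\to E$ be a contraction with constant $b<1$. Starting from $x_0\in E$, put*
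$$
\begin{cases}
\bar x_{n+1}=\beta_{n,0}x_n+\sum_{i\ge1}\beta_{n,i}J_{r_n}^{B_i}x_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(s_nx_n+(1-s_n)\bar x_{n+1}\big).
\end{cases}\tag{1}
$$
*Assume that $\alpha_n,s_n,\beta_{n,i}\in(0,1)$, $\sum_{i\ge0}\beta_{n,i}=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf r_n>0$, and $\liminf_n(1-s_n)\beta_{n,0}\beta_{n,i}>0$ for each $i$. Then $x_n$ converges in norm to the point $x^*\in F$ satisfying $\langle x^*-f(x^*),J_\varphi(x^*-y)\rangle\le0$ for all $y\in F$.*

The principal examples in [18] are Hilbert spaces and the spaces $\ell_p$. We ask how much faster any other resolvent method can be. The error $\|x_n-x^*\|$ has no rate that is uniform in the operators, as two lines meeting at a small angle show. We therefore consider the residuals
$$e_i(x):=\|x-J_1^{B_i}x\|.$$

To describe the competing methods, put $V_0=\{x_0\}$ and
$$V_{n+1}:=\overline{\operatorname{aff}}\Big(V_n\cup\{J_r^{B_i}x:\ x\in V_n,\ i\ge1,\ r>0\}\Big).\tag{2}$$
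A *resolvent method* is any rule whose output after $n$ rounds lies in $V_n$. It may use inertia, negative weights, unlimited memory, infinitely many resolvents per round, and coefficients that depend on the operators. Scheme (1) with $f\equiv x_0$ is an example. Methods that leave $V_n$ by applying duality maps, metric projections or coordinatewise operations are not covered by our lower bounds.

For a single nonexpansive mapping, the optimal residual has order $1/n$; see Sabach and Shtern [17], Park and Ryu [12], and Contreras and Cominetti [4]. In Hilbert space the same order is available for common zeros. Indeed, the limit of $J_r^{B_i}$ as $r\to\infty$ is the metric projection onto $B_i^{-1}(0)$, so Nesterov's method [10] applies to a weighted sum of squared distances.

For cyclic projections onto subspaces of a Hilbert space, Reich and Zalas [15] showed that the exponent of the distances to the individual subspaces is $1/2$. Sulaver [19] obtained rates for a countable viscosity scheme in Hilbert space under error bounds, and Zheng and Chen [21] studied Chebyshev acceleration of alternating projections. In Banach spaces, Badea and Seifert [1] analysed products of contractive projections through their numerical ranges. We know of no earlier lower bound of larger order than $1/n$ that holds for all resolvent methods in the spaces of Theorem 1.

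Throughout the paper,
$$1<p<\infty,\qquad q=\max\{p,2\},\qquad \phi_p=\arcsin\Big|1-\frac2p\Big|,\qquad \gamma_p=2-\frac{2\phi_p}{\pi}.$$
We prove the following worst-case statements for $\operatorname{dist}(x_0,F)\le1$.

* In $\ell_p$, no resolvent method improves on the order $n^{-\gamma_p/q}$ (Theorem 2). In particular, the Hilbert space order $1/n$ is impossible for every $p\ne2$. The order $n^{-\gamma_p/q}$ is attained when the zero sets are affine subspaces (Theorem 5).
* After an arbitrarily small change of the norm of $\ell_p$, which preserves $q$-uniform convexity and the hypotheses of Theorem 1, no resolvent method improves on $n^{-1/q}$ (Theorem 3). This includes $p=2$.
* With suitable parameters, (1) attains the order $n^{-1/q}$ for all $m$-accretive operators in every $q$-uniformly convex space (Theorem 4). It is thus optimal among all resolvent methods in the renormed spaces.

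For example, for affine zero sets the optimal exponent is $5/12$ in $\ell_4$ and $5/6$ in $\ell_{4/3}$, whereas the best exponents for (1) are $1/4$ and $1/2$. For general zero sets in $\ell_p$, $p\ne2$, we show only that the optimal exponent lies between $1/q$ and $\gamma_p/q$.

Several ingredients are classical. The reduction of lower bounds to extremal polynomials follows Nemirovsky [9], whose results essentially contain the case $p=2$ of Theorem 2. The influence of a corner on polynomial inequalities goes back to Szegő [20]; see Nevanlinna [11] for polynomial acceleration of linear iterations. The angle $\phi_p$ comes from the work of Liskevich and Perelmuter [6] on submarkovian semigroups. Our main task is to realize the relevant spectra, with sufficiently large residuals, by just two contractive projections.

## 1 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p$ and on the fixed parameters of the statement being proved, and never on $n$. We write $J_p$ for the duality map with gauge $t^{p-1}$. Complex powers are principal values.

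The space $E$ is *$q$-uniformly convex* with constant $c_E>0$ if
$$\Big\|\frac{x+y}2\Big\|^q+c_E\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2\qquad(x,y\in E).\tag{3}$$

**Lemma 1** (see [2]). *The space $\ell_p$ satisfies (3) with constant $c_p=\min\{1,p-1\}$. For $p\le2$ one has the stronger inequality*
$$\Big\|\frac{x+y}2\Big\|_p^2+(p-1)\Big\|\frac{x-y}2\Big\|_p^2\le\Big(\frac{\|x\|_p^p+\|y\|_p^p}2\Big)^{2/p}.$$

The next lemma is standard; compare Figiel [5].

**Lemma 2.** *Let $X_k$ be smooth finite-dimensional spaces satisfying (3) with a common constant $c'$. Their $\ell_p$-sum is $q$-uniformly convex, and its duality map $J_p$ is single-valued and weakly sequentially continuous.*

**Proof.** The duality map acts coordinatewise, is continuous on each $X_k$, and is bounded on bounded sets. This gives the second assertion.

For $p\ge2$, the first assertion follows by summing (3). For $p<2$ and $x,y\in X_k$, the scalar case of Lemma 1 gives
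$$
\begin{aligned}
\Big(\frac{\|x\|^p+\|y\|^p}2\Big)^{2/p}
&\ge(2-p)\Big(\frac{\|x\|+\|y\|}2\Big)^2+(p-1)\frac{\|x\|^2+\|y\|^2}2\\
&\ge\Big\|\frac{x+y}2\Big\|^2+(p-1)c'\Big\|\frac{x-y}2\Big\|^2 .
\end{aligned}
$$
The inequality between the outer terms passes to the $\ell_p$-sum by the reverse Minkowski inequality in $\ell_{p/2}$, and it implies (3). ∎

**Lemma 3** ([14]). *Let $B$ be $m$-accretive on $\ell_p$ and have a zero. Then $J_\infty^Bx:=\lim_{r\to\infty}J_r^Bx$ exists in norm for every $x$. The mapping $J_\infty^B$ is a nonexpansive retraction onto $B^{-1}(0)$, and*
$$\langle x-J^B_\infty x,\,J_p(y-J^B_\infty x)\rangle\le0\qquad(y\in B^{-1}(0)).$$

**Lemma 4.** *Let $E$ satisfy (3), and let $T=\omega_0I+\sum_{i\ge1}\omega_iJ_r^{B_i}$ be a convex combination. For $x\in E$ and $x^\circ\in F$,*
$$\sum_{i\ge1}\omega_i\|x-J_r^{B_i}x\|^q\le\frac{q2^{q-1}}{c_E}\,\|x-x^\circ\|^{q-1}\|x-Tx\|.$$
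*In $\ell_p$ this also holds for $r=\infty$.*

**Proof.** Put $y_i=J_r^{B_i}x$ and $D=\|x-x^\circ\|$. Since $y_i=J_{r/2}^{B_i}\big(\frac{x+y_i}2\big)$, we have $\|y_i-x^\circ\|\le\|\frac{x+y_i}2-x^\circ\|$. Hence (3) yields
$$2^{1-q}c_E\|x-y_i\|^q\le D^q-\|y_i-x^\circ\|^q\le qD^{q-1}\big(D-\|y_i-x^\circ\|\big).$$
In $\ell_p$, Lemma 3 extends this to $r=\infty$. It remains to note that
$$\sum_{i\ge1}\omega_i\big(D-\|y_i-x^\circ\|\big)\le D-\|Tx-x^\circ\|\le\|x-Tx\|.\qquad∎$$

**Example 1.** Let $P$ be a linear projection with $\|P\|\le1$. Define $Bx=\ker P$ for $x\in\operatorname{ran}P$, and $Bx=\emptyset$ otherwise. Then $J_r^B=P$ for every $r>0$. Thus $B$ is $m$-accretive, its graph is linear, and $B^{-1}(0)=\operatorname{ran}P$.

All our lower bounds use two such operators, associated with projections $P_1,P_2$. For them $0\in F$ and $e_i(x)=\|x-P_ix\|$. Since $\|I-P_2\|\le2$,
$$\|(I-P_2)P_1x\|\le e_2(x)+2e_1(x)\le3\max\{e_1(x),e_2(x)\}.\tag{4}$$

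**Lemma 5.** *There is $\nu_0\in(0,\frac12]$ with the following property. For $0<\nu\le\nu_0$ there are unit vectors $v_1,v_2\in\ell_p^2$, with norming functionals $j_1,j_2$, such that $v_2\ge v_1/2\ge0$ coordinatewise and*
$$j_1(v_2)j_2(v_1)=1-\nu,\qquad \min\{\operatorname{dist}(v_1,\mathbb Rv_2),\operatorname{dist}(v_2,\mathbb Rv_1)\}\ge c\nu^{1/q}.$$

**Proof.** For $p\ge2$, normalize $(1,0)$ and $(1,\theta)$. The product $j_1(v_2)j_2(v_1)$ is then $(1+\theta^p)^{-1}$. For $p<2$, normalize $(1,1)$ and $(1+\theta,1-\theta)$. The product is then
$$\frac{(1+\theta)^{p-1}+(1-\theta)^{p-1}}{(1+\theta)^p+(1-\theta)^p}=1-(p-1)\theta^2+O(\theta^4).$$
In both cases the two distances are comparable to $\theta$ for small $\theta>0$. Choose $\theta$ by the intermediate value theorem. ∎

**Definition 1.** A *block* consists of a norm $N$ on some $\mathbb R^m$ with $\|\cdot\|_p\le N\le2\|\cdot\|_p$, together with two $N$-contractive linear projections $P_1,P_2$. It has *type* $(\lambda,R)\in\mathbb C\times[0,\infty)$ if some $u\in\mathbb C^m$ satisfies
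$$\|u\|_p=1,\qquad P_1u=u,\qquad P_1P_2u=(1-\lambda)u,\qquad\|u-P_2u\|_p\ge R.$$

The following lemma turns a supply of blocks into a lower bound. It allows the blocks to deteriorate near the boundary of a sector, without any loss in the final order.

**Lemma 6.** *Let $0\le\phi\le\pi/2$, $\gamma=2-2\phi/\pi$ and $c_0>0$. Let $\mathcal R$ be the closure of the set of types of a class of blocks. Suppose that $(z,c_0\delta|z|^{1/q})\in\mathcal R$ whenever*
$$0<\delta\le\tfrac12,\qquad0<|z|\le c_0\delta^3,\qquad|\arg z|\le(1-\delta)\phi.\tag{5}$$
*Then for each $n\ge1$ there are a finite $\ell_p$-sum $X$ of spaces from the class, two contractive projections on $X$, and $x_0\in X$ with $\|x_0\|\le1$, such that the operators of Example 1 satisfy*
$$\max\{e_1(x),e_2(x)\}\ge cn^{-\gamma/q}\qquad(x\in V_n).$$

**Proof.** *Step 1: a curve in $\mathcal R$.* Put $c_1=8^{-4}c_0$ and $\rho=(n+1)/(n+2)$. For $0<|\xi|\le1$, define
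$$\psi(\xi)=-c_1\xi^{-1}(1-\xi)^\gamma\exp\Big(\frac\phi4(1-\xi)^{1/3}\Big),\qquad\mu=-\psi(\rho),\qquad z(\xi)=\mu+\psi(\xi).$$
The exponential factor has modulus between $1$ and $2$. Therefore
$$c_1(1-\rho)^\gamma\le\mu\le4c_1(1-\rho)^\gamma,\qquad|\psi(\xi)|\le2c_1|1-\xi|^\gamma\quad(|\xi|=1).\tag{6}$$

For $\xi=-e^{-i\pi t}$ with $|t|<1$, we have $\arg(1-\xi)=-\pi t/2$, and so
$$\arg\psi(\xi)=\phi\Big(t-\tfrac14|1-\xi|^{1/3}\sin\frac{\pi t}6\Big).$$
Since $t/2\le\sin(\pi t/6)\le t$ on $[0,1]$, it follows that
$$\vartheta:=|\arg\psi(\xi)|\le\big(1-\tfrac18|1-\xi|^{1/3}\big)\phi.$$
In particular, $\operatorname{Re}\psi\ge0$ and $|z|\ge\mu$ on the unit circle.

The angle $\vartheta'=|\arg z|\le\vartheta$ satisfies $\sin(\vartheta-\vartheta')=\mu\sin\vartheta/|z|$. Thus $\vartheta'\le\big(1-\frac\mu{2|z|}\big)\vartheta$. On the whole circle, including $\xi=1$ where $z=\mu$, we obtain $|\arg z|\le(1-\delta)\phi$ with
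$$\delta(\xi):=\max\Big\{\frac{|1-\xi|^{1/3}}8,\ \frac\mu{2|z(\xi)|}\Big\}\in(0,\tfrac12].$$
If $|\psi|\le\mu$, then $\delta\ge\frac14$ and $|z|\le2\mu\le4c_1\le c_0\delta^3$. Otherwise $|z|\le2|\psi|\le8c_1|1-\xi|\le c_0\delta^3$. Hence (5) holds. With $R(\xi):=c_0\delta(\xi)|z(\xi)|^{1/q}$, the continuous curve $(z(\xi),R(\xi))$, $|\xi|=1$, lies in $\mathcal R$.

*Step 2: a polynomial inequality.* On the circle, $|1-\rho\xi|\ge\max\{1-\rho,|1-\xi|/2\}$. By (6), $|z|/\mu\le9|1-\rho\xi|^2/(1-\rho)^2$. Consequently,
$$R(\xi)\ge\frac{c_0}{18}\,\mu^{1/q}\frac{(1-\rho)^2}{|1-\rho\xi|^2}.$$
Let $g$ be a polynomial of degree at most $n+1$. The function
$$G(\xi)=\xi^{n+1}g(z(\xi))\frac{(1-\rho)^2}{(1-\rho\xi)^2}$$
extends holomorphically to the open unit disc and is continuous on its closure. Since $z(\rho)=0$, we have $|G(\rho)|\ge|g(0)|/(4e)$. If $\mathbb P$ is the Poisson probability measure of the point $\rho$, then $|G(\rho)|^p\le\int|G|^p\,d\mathbb P$. Hence
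$$\mathcal I(g):=\int|g(z(\xi))|^pR(\xi)^p\,d\mathbb P(\xi)\ge c\,n^{-p\gamma/q}|g(0)|^p.$$

The function $z$ takes infinitely many values on the circle, and $R>0$. So $\mathcal I$ has a positive minimum on the unit sphere of the finite-dimensional space of these polynomials. Partition the circle into short arcs, of measures $\tau_j$. For each arc choose a block whose type $(\lambda_j,R_j)$ is close to a value of $(z,R)$ on that arc. The sums $\sum_j\tau_j|g(\lambda_j)|^pR_j^p$ then approximate $\mathcal I(g)$ uniformly on the sphere. By homogeneity, we can arrange that
$$\sum_j\tau_j|g(\lambda_j)|^pR_j^p\ge\tfrac12\mathcal I(g)\ge c\,n^{-p\gamma/q}|g(0)|^p\qquad(\deg g\le n+1).\tag{7}$$

*Step 3: the operators.* Let $X$ be the $\ell_p$-sum of two copies of each chosen block, with $P_1,P_2$ acting blockwise. Identify the two copies with the real and imaginary parts of a complex vector. The norm of $X$ then lies between $\frac12$ and $4$ times the complex $\ell_p$-norm.

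Let $u_j$ be the vectors of Definition 1. Put $d_j=u_j-P_2u_j$ and $x_0=\frac14(\tau_j^{1/p}u_j)_j$, so that $\|x_0\|\le1$. For real polynomials $g,h$ write
$$[g,h]=\tfrac14\Big(\tau_j^{1/p}\big(g(\lambda_j)u_j+h(\lambda_j)d_j\big)\Big)_j.$$
The relations $P_1d_j=\lambda_ju_j$ and $P_2d_j=0$ give
$$P_1[g,h]=[g+zh,0],\qquad P_2[g,h]=[g,-g],$$
where $z$ now denotes the variable of the polynomials. By induction, $V_k$ is contained in the finite-dimensional affine space
$$\{[g,h]:\ g(0)=1,\ \deg g\le k,\ \deg h\le k\}.$$
For $x\in V_n$ we therefore have $(I-P_2)P_1x=[0,g]$ for some $g$ with $g(0)=1$ and $\deg g\le n+1$. Now (4) and (7) finish the proof. ∎

## 2 Main results

We begin with the usual norm of $\ell_p$.

**Theorem 2.** *Let $1<p<\infty$. There is $c>0$ such that, for every $n\ge1$, there exist $m$-accretive operators $B_1,B_2$ on $\ell_p$ with linear graphs and a point $x_0$ with $\operatorname{dist}(x_0,F)\le1$ for which*
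$$\max\{e_1(x),e_2(x)\}\ge c\,n^{-\gamma_p/q}\qquad\text{for all }x\in V_n.$$

**Proof.** We verify the hypothesis of Lemma 6, with $\phi=\phi_p$, for the blocks whose norm is $\|\cdot\|_p$. The resulting projections are then extended to $\ell_p$ by zero on the remaining coordinates.

*Step 1: the blocks.* Take $0<a\le\frac13$ and $w\in\mathbb C$ with $0<|w|\le2$. Suppose first that $\zeta=w/|w|$ is a root of unity, of order $l$. Choose $a_0\ge0$ so that $v=(a|w|,a_0,a)$ is a unit vector of $\ell_p^3$.

Consider $\ell_p(\mathbb Z_l\times\{-,0,+\})$. Let $P_1$ act on each triple of coordinates by $y\mapsto\langle y,J_pv\rangle v$. Let $P_2$ replace the coordinates $(k,+)$ and $(k+1,-)$ by their mean, for every $k$, and leave the coordinates $(k,0)$ unchanged. Both maps are contractive projections.

The unit vector $u=l^{-1/p}(\zeta^kv)_{k\in\mathbb Z_l}$ is fixed by $P_1$. The coordinates of $d=u-P_2u$ are
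$$d_{k,+}=\tfrac a2\,l^{-1/p}\zeta^k(1-w),\qquad d_{k,-}=-\bar\zeta\,d_{k,+},\qquad d_{k,0}=0.$$
It follows that $\|d\|_p\ge\frac a2|1-w|$ and
$$P_1d=\frac{a^p}2H(w)\,u,\qquad H(w):=(1-w)\big(1-|w|^{p-2}\bar w\big).$$
Roots of unity are dense in the circle, so
$$\Big(\frac{a^p}2H(w),\ \frac a2|1-w|\Big)\in\mathcal R\qquad\text{for all }0<a\le\tfrac13,\quad0<|w|\le2.\tag{8}$$

*Step 2: the choice of $w$ and $a$.* Put $w=e^{-t(\sigma+i)}$, where $t>0$ and $|\sigma|\le(p-1)^{-1/2}$. As $t\to0$, uniformly in $\sigma$,
$$H(w)=t^2\big(1+(p-1)\sigma^2+i(p-2)\sigma\big)\big(1+O(t)\big).$$
At the two extreme values of $\sigma$, the middle factor equals $2\pm i(p-2)/\sqrt{p-1}$. These two numbers have arguments $\phi_p$ and $-\phi_p$, in some order.

Hence there is $c_2>0$ such that, whenever $0<\delta\le\frac12$ and $0<t\le c_2\delta$,
$$|w|\le2,\qquad|1-w|\ge t/2,\qquad t^2/2\le|H(w)|\le Ct^2,$$
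and $\arg H(w)$ takes every value in $[-(1-\delta)\phi_p,(1-\delta)\phi_p]$ as $\sigma$ varies. For $p\neq2$ the last assertion follows from the intermediate value theorem. For $p=2$ it holds because $H(w)=|1-w|^2$.

Let $z,\delta$ satisfy (5), and set
$$t=c_2\delta\quad\text{if }p>2,\qquad t=2\cdot3^{p/2}|z|^{1/2}\quad\text{if }p\le2.$$
If $c_0$ is small enough, then in both cases $t\le c_2\delta$ and $4\cdot3^p|z|\le t^2$. Choose $\sigma$ with $\arg H(w)=\arg z$, and define $a$ by $a^p=2|z|/|H(w)|$. Then $a\le\frac13$, the first entry in (8) equals $z$, and the second is at least
$$c\,t\,\big(|z|/t^2\big)^{1/p}\ge c\,\delta|z|^{1/q}.$$
The last constant does not depend on $c_0$. After decreasing $c_0$, the hypothesis of Lemma 6 holds. ∎

Next we show that an arbitrarily small change of the norm opens the sector to a half-plane. The factor $\gamma_p$ then disappears.

**Theorem 3.** *Let $1<p<\infty$ and $0<\varepsilon\le1$. There are a norm on $\ell_p$ with*
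$$\|x\|_p\le\|x\|\le(1+\varepsilon)\|x\|_p$$
*and a constant $c>0$ such that $E=(\ell_p,\|\cdot\|)$ has the following properties.*

*(i) $E$ is $q$-uniformly convex, and its duality map $J_p$ is single-valued and weakly sequentially continuous.*

*(ii) For every $n\ge1$ there exist $m$-accretive operators $B_1,B_2$ on $E$ with linear graphs and a point $x_0$ with $\operatorname{dist}(x_0,F)\le1$ for which*
$$\max\{e_1(x),e_2(x)\}\ge c\,n^{-1/q}\qquad\text{for all }x\in V_n.$$

**Proof.** Fix $\varepsilon'\in(0,1)$ with $(1+\varepsilon')^3\le1+\varepsilon$ and $(1+\varepsilon')^{3q}\le2(1-\varepsilon')^q$.

*Step 1: tilting one projection.* Take $0<\nu\le\nu_0$ and the vectors and functionals of Lemma 5. Let $\kappa$ be the functional on $\ell_p^2$ with $\kappa(v_1)=0$ and $\kappa(v_2)=j_1(v_2)\in(0,1]$. Then $\|\kappa\|\le C\nu^{-1/q}$. We can therefore fix $c_3\in(0,\frac12]$, independent of $\nu$, such that $\eta:=c_3\nu^{1/q}$ satisfies $2\eta\|\kappa\|\le\varepsilon'$.

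Let $0<|\zeta|<1$, with $\zeta/|\zeta|$ a root of unity of order $l$. On $Y=\ell_p(\mathbb Z_l)$, let $S$ be $|\zeta|$ times the cyclic shift. Then $\|S\|=|\zeta|$, and $Sy_\zeta=\zeta y_\zeta$ for a complex unit vector $y_\zeta$.

We work in $Y\oplus_pY$. For $v\in\mathbb R^2$ and $y\in Y$, write $v\otimes y=(v^1y,v^2y)$. A functional $j$ on $\ell_p^2$ also maps $Y\oplus_pY$ into $Y$, by the same formula, with norm at most $\|j\|$. Define
$$\Pi_ix=v_i\otimes j_i(x),\qquad Ux=x+\eta\,v_1\otimes(S-I)\kappa(x).$$
Each $\Pi_i$ is a contractive projection onto $F_i:=v_i\otimes Y$. Moreover, $\|U-I\|\le\varepsilon'$ and $U=I$ on $F_1$. Put
$$P_1=U^{-1}\Pi_1U=\Pi_1U,\qquad P_2=\Pi_2.$$
Then $P_i$ is a projection onto $F_i$. For $u=v_1\otimes y_\zeta$, direct substitution gives $P_1u=u$ and
$$P_1P_2u=(1-\nu)\big(1-\eta(1-\zeta)\big)u,\qquad\|u-P_2u\|_p=\|v_1-j_2(v_1)v_2\|_p\ge c\nu^{1/q}.\tag{9}$$

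*Step 2: a norm for which both projections are contractive.* Put $\eta'=\eta j_1(v_2)\in(0,\frac12]$. We have
$$U(v_2\otimes y)=(v_2-\eta'v_1)\otimes y+\eta'v_1\otimes Sy.$$
The vectors $v_2-\eta'v_1$ and $v_1$ are nonnegative. Estimating the two $Y$-components separately, we obtain
$$\|Ux\|_p\le\theta\|x\|_p\quad(x\in F_2),\qquad\theta:=\|v_2-\eta'(1-|\zeta|)v_1\|_p<1.$$
Choose $\Lambda\in(1,1+\varepsilon')$ with $\Lambda\theta<1$, and put $N_1(x)=\Lambda\|Ux\|_p$ and $N_2(x)=\|x\|_p$. Then $P_i$ is $N_i$-contractive, and
$$N_1=\Lambda N_2\ \text{ on }F_1,\qquad N_1\le\Lambda\theta N_2\ \text{ on }F_2.\tag{10}$$

We now smooth the maximum of these two norms. For $0<\sigma\le\varepsilon'$, let $\chi(\tau)=|\tau|$ if $|\tau|\ge\sigma$, and $\chi(\tau)=(\tau^2+\sigma^2)/(2\sigma)$ otherwise. For $s,t>0$ put
$$M(s,t)=\frac{s+t}2\big(1+\chi(\tau)\big),\qquad\tau=\frac{s-t}{s+t}.$$
This function is convex, positively homogeneous and of class $C^1$, and
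$$\max\{s,t\}\le M(s,t)\le(1+\sigma)\max\{s,t\}.$$
The first inequality is an equality when $|\tau|\ge\sigma$. The partial derivatives of $M$ are $\frac12\big(1+\chi(\tau)-\tau\chi'(\tau)\pm\chi'(\tau)\big)$. They are nonnegative, and their sum is at least $1$.

It follows that $N:=M(N_1^q,N_2^q)^{1/q}$, with $N(0)=0$, is a smooth norm. By the choice of $\varepsilon'$,
$$\|\cdot\|_p\le N\le(1+\varepsilon)\|\cdot\|_p,\qquad N^q\le2\min\{N_1^q,N_2^q\}.$$
By (10), we can take $\sigma$ so small that $N=N_i$ on $F_i$ for $i=1,2$. Then
$$N(P_ix)=N_i(P_ix)\le N_i(x)\le N(x).$$
Thus $(N,P_1,P_2)$ is a block.

*Step 3: uniform convexity.* Both $N_1$ and $N_2$ satisfy (3) with constant $c_p$. Suppose that $x'=(x+y)/2\ne0$, and let $(a_1,a_2)$ be the gradient of $M$ at $(N_1(x')^q,N_2(x')^q)$. Convexity and homogeneity give $N^q\ge a_1N_1^q+a_2N_2^q$, with equality at $x'$. Hence
$$\frac{N(x)^q+N(y)^q}2\ge N(x')^q+c_p\sum_{i=1}^2a_iN_i\Big(\frac{x-y}2\Big)^q\ge N(x')^q+\frac{c_p}2N\Big(\frac{x-y}2\Big)^q.$$
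The inequality between the outer terms is trivial when $x'=0$. So all these blocks satisfy (3) with constant $c_p/2$.

*Step 4: conclusion.* Let $\mathcal R$ be the closure of the set of types of these blocks. By (9) and density,
$$\big(\nu+(1-\nu)\eta(1-\zeta),\ c\nu^{1/q}\big)\in\mathcal R\qquad(0<\nu\le\nu_0,\ |\zeta|\le1).\tag{11}$$
Let $z,\delta$ satisfy (5) with $\phi=\pi/2$ and $c_0\le\min\{\nu_0,c_3^2/8\}$. Put $\nu=\frac12\operatorname{Re}z$, so that $\delta|z|/2\le\nu\le\nu_0$. Then
$$|z-\nu|^2\le|z|^2\le c_3(\delta|z|/2)^{3/2}\le\eta\nu\le2(1-\nu)\eta\operatorname{Re}(z-\nu).$$
This says that $z$ equals the first entry of (11) for some $|\zeta|\le1$. The second entry is at least $c\delta|z|^{1/q}$. After decreasing $c_0$, Lemma 6 applies with $\gamma=1$.

For each $n$, let $X^{(n)}$ be the space given by that lemma, and let $E$ be the $\ell_p$-sum of all the $X^{(n)}$. Then $E$ is $\ell_p$ with a norm as required, and Lemma 2 gives (i). Extending the projections on $X^{(n)}$ by zero gives (ii). ∎

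The operators in these theorems depend on $n$. At the cost of a logarithm, one pair serves for all $n$.

**Corollary 1.** *Let $E=\ell_p$ and $\gamma=\gamma_p$, or let $E$ be the space constructed in Theorem 3 and $\gamma=1$. There exist $m$-accretive operators $B_1,B_2$ on $E$ with linear graphs and a point $x_0$ with $\operatorname{dist}(x_0,F)\le1$ such that*
$$\max\{e_1(x),e_2(x)\}\ge\frac{c\,n^{-\gamma/q}}{(\log(n+1))^{2/p}}\qquad\text{for all }n\ge1\text{ and }x\in V_n.$$

**Proof.** Take the direct sum of the examples for $2^k$ rounds, $k\ge1$, and let the projections vanish on any remaining summands. Multiply the $k$-th starting point by $\frac12k^{-2/p}$. The resulting vector $x_0$ has norm at most $1$.

The coordinate projection onto the $k$-th summand is contractive and commutes with $P_1,P_2$. It therefore maps $V_n$ into the corresponding set for that summand, without increasing the residuals. Choose $k$ with $n\le2^k\le2n$. ∎

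## 3 Application to the generalized viscosity explicit method

We now compare the lower bounds with scheme (1). The estimate of $\|x_n-Tx_n\|$ below is the argument of Sabach and Shtern [17].

**Theorem 4.** *(a) Let $E$ satisfy (3), and let the $B_i$ be arbitrary $m$-accretive operators with a common zero $x^\circ$. In (1), take*
$$r_n=1,\qquad s_n=s,\qquad\beta_{n,i}=\beta_i,\qquad\alpha_n=\frac2{(1-b)n+4}.$$
*Put $D=\max\{\|x_0-x^\circ\|,\|f(x^\circ)-x^\circ\|/(1-b)\}$. Then, with $C$ depending only on $q$ and $c_E$,*
$$(1-s)\sum_{i\ge1}\beta_i\,e_i(x_n)^q\le\frac{CD^q}{(1-b)n}\qquad(n\ge1).$$

*(b) For each $n\ge1$ there are two $m$-accretive operators on $\ell_p$ with linear graphs and a point $x_0$ with $\operatorname{dist}(x_0,F)\le1$ such that (1), with $f\equiv x_0$ and any choice of its parameters, satisfies*
$$\max\{e_1(x_n),e_2(x_n)\}\ge cn^{-1/q}.$$

**Proof.** (a) The scheme reads $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$, where $T$ is as in Lemma 4 with $r=1$ and $\omega_i=(1-s)\beta_i$ for $i\ge1$. Both $f$ and $T$ preserve the closed ball of radius $D$ about $x^\circ$. Thus $\Delta_n=\|x_{n+1}-x_n\|$ satisfies $\Delta_0\le2D=4D\alpha_0$ and
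$$\Delta_n\le\big(1-(1-b)\alpha_n\big)\Delta_{n-1}+2D(\alpha_{n-1}-\alpha_n).$$
Since $(1-b)\alpha_n\alpha_{n-1}=2(\alpha_{n-1}-\alpha_n)$, induction gives $\Delta_n\le4D\alpha_n$. Hence $\|x_n-Tx_n\|\le6D\alpha_n$, and Lemma 4 applies.

(b) Use Lemma 5 with $\nu=\nu_0/(n+1)$. Put $P_ix=j_i(x)v_i$, $x_0=v_1$ and $v'=P_2v_1$, so that $P_1v'=(1-\nu)v_1$. The closed convex sets
$$K_k=\{av_1+a'v':\ a,a'\ge0,\ a+a'\ge(1-\nu)^k\}$$
increase with $k$ and satisfy $P_iK_k\subset K_{k+1}$. Hence $x_n\in K_n$, and $P_1x_n=av_1$ with $a\ge(1-\nu)^{n+1}\ge\frac12$. Now apply (4) and the bound $\|v_1-v'\|\ge c\nu^{1/q}$. ∎

The parameters in (a) satisfy the hypotheses of Theorem 1. Combining (a) with Theorem 3 gives the following conclusion.

**Corollary 2.** *In the spaces of Theorem 3, consider all pairs of $m$-accretive operators and all starting points with $\operatorname{dist}(x_0,F)\le1$. The best worst-case bound on $\max\{e_1,e_2\}$ that a resolvent method can achieve in $n$ rounds has exact order $n^{-1/q}$. Scheme (1) attains it with $f\equiv x_0$ and the parameters of Theorem 4(a).*

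## 4 Application to affine feasibility problems

Finally, we show that the order in Theorem 2 is exact when the zero sets are affine subspaces. The operators themselves may be nonlinear.

Fix weights $\omega_i>0$ with $\sum_{i\ge1}\omega_i=1$, and put $Q_i=J_\infty^{B_i}$ and $T=\sum_i\omega_iQ_i$. Define a polynomial $g_n$, numbers $a_{n,k}$ and a mapping $S_n$ by
$$g_n(z)=\sum_{k=0}^n\frac{24\,\big(-(n/12)^{\gamma_p}z\big)^k}{\Gamma(\gamma_pk+5)}=\sum_{k=0}^na_{n,k}(1-z)^k,\qquad S_n=\sum_{k=0}^na_{n,k}T^k.$$
The coefficients depend only on $p$ and $n$, and their sum is $g_n(0)=1$. Since the sets in (2) are closed, Lemma 3 gives $S_nx_0\in V_n$. The polynomial $g_n$ is a truncated Mittag-Leffler function, and the integral representation used below is familiar from fractional evolution equations [3, 13].

**Theorem 5.** *Let $B_i$, $i\ge1$, be $m$-accretive operators on $\ell_p$ whose zero sets are affine subspaces with a common point. There is $C$, depending only on $p$, such that for all $x\in\ell_p$, $x^\circ\in F$ and $n\ge1$,*
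$$\|S_nx-x^\circ\|\le C\|x-x^\circ\|,\qquad\Big(\sum_{i\ge1}\omega_i\,e_i(S_nx)^q\Big)^{1/q}\le C\,n^{-\gamma_p/q}\|x-x^\circ\|.$$
*In particular, if $x_n\to x^*$ is the sequence of Theorem 1, then $S_nx_n\to x^*$ and $e_i(S_nx_n)=o(n^{-\gamma_p/q})$ for every $i$.*

**Proof.** Write $\gamma=\gamma_p$, and translate so that $x^\circ=0$. Then $F_i=B_i^{-1}(0)$ is a linear subspace, and Lemma 3 gives
$$\langle x-Q_ix,J_py\rangle=0\qquad(y\in F_i).\tag{12}$$
This condition determines $Q_ix\in F_i$, because the difference $y$ of two solutions satisfies $\langle y,J_py\rangle=0$. So $Q_i$ is linear. Put $L=I-T$, and note that $\|L\|\le2$ on the real space.

*Step 1: the numerical range.* Extend the operators to complex $\ell_p$, use the bilinear pairing, and put $x^\#=(|x_k|^{p-2}\bar x_k)_k$. Let $\Sigma$ be the closed sector $|\arg z|\le\phi_p$. We recall the inequality of [6]:
$$\langle x-y,x^\#-y^\#\rangle\in\Sigma.\tag{13}$$
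To verify it, multiply $h\in\mathbb C$ by the derivative of $w\mapsto|w|^{p-2}\bar w$ in the direction $h$. The result has the form
$$|w|^{p-2}|h|^2\Big(\frac p2+\frac{p-2}2e^{i\alpha}\Big),\qquad\alpha\in\mathbb R,$$
and belongs to $\Sigma$. Integrating along the segment from $y_k$ to $x_k$ and summing over $k$ gives (13). A possible singularity at $0$ is integrable because $p>1$.

For complex $y$ we also have
$$y^\#\int_0^{2\pi}|\cos t|^p\,dt=\int_0^{2\pi}e^{it}J_p\big(\operatorname{Re}(e^{it}y)\big)\,dt.$$
Hence (12) implies $\langle x-Q_ix,(Q_ix)^\#\rangle=0$ for complex $x$. By (13), $\langle x-Q_ix,x^\#\rangle\in\Sigma$, and therefore $\langle Lx,x^\#\rangle\in\Sigma$.

Put $A=(n/12)^\gamma L$. We obtain $\|(A-z)x\|\ge\operatorname{dist}(z,\Sigma)\|x\|$. The complement of $\Sigma$ is connected and meets the resolvent set of $A$, so it is contained in that set.

Let $\operatorname{Re}s\ge1$. The angular distance from $-s^\gamma$ to $\Sigma$ is $\gamma(\frac\pi2-|\arg s|)\ge\frac\pi2-|\arg s|$. Thus $\operatorname{dist}(-s^\gamma,\Sigma)\ge|s|^{\gamma-1}$, and
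$$\|(s^\gamma+A)^{-1}\|\le|s|^{1-\gamma},\qquad\|A(s^\gamma+A)^{-1}\|\le2|s|.\tag{14}$$

*Step 2: the polynomial.* We have
$$W:=\sum_{k\ge0}\frac{24(-A)^k}{\Gamma(\gamma k+5)}=\frac{24}{2\pi i}\int_{\operatorname{Re}s=1}e^ss^{\gamma-5}(s^\gamma+A)^{-1}\,ds.$$
Indeed, (14) allows us to move the line of integration far to the right. There we expand the inverse in a Neumann series and use $\frac1{2\pi i}\int e^ss^{-a}\,ds=1/\Gamma(a)$.

By (14), the integrands for $W$ and $AW$ on the line $\operatorname{Re}s=1$ are bounded by $C|s|^{-2}$. Hence $\|W\|+\|AW\|\le C$.

On the real space, $\|A\|\le(n/6)^\gamma$. Also $\Gamma(\gamma k+5)\ge24(k/e)^{\gamma k}$. For $k>n$, the $k$-th term of the series therefore has norm at most $(en/(6k))^{\gamma k}\le2^{-k}$. So $\|W-g_n(L)\|\le2^{-n}$. Since $S_n=g_n(L)$, we conclude that
$$\|S_n\|\le C,\qquad\|(I-T)S_n\|\le Cn^{-\gamma}.$$
Apply Lemma 4 with $r=\infty$ at the point $S_nx$, and use $e_i(y)\le2\|y-Q_iy\|$. This proves both estimates. The last assertion follows by taking $x=x_n$ and $x^\circ=x^*$. ∎

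**Corollary 3.** *For pairs of $m$-accretive operators on $\ell_p$ with affine zero sets and $\operatorname{dist}(x_0,F)\le1$, the best worst-case bound on $\max\{e_1,e_2\}$ that a resolvent method can achieve in $n$ rounds has exact order*
$$n^{-\left(2-\frac2\pi\arcsin\left|1-\frac2p\right|\right)/\max\{p,2\}}.$$

**Proof.** The lower bound is Theorem 2, and the upper bound is Theorem 5. ∎

**Remark 1.** For $p=2$, Nesterov's method removes the assumption of affine zero sets from Corollary 3. For $p\ne2$ and the usual norm of $\ell_p$, we do not know whether it can be removed. Corollary 2 needs no such assumption.
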